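\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{mechanism}{Mechanism}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Superimposable Mechanism Design for Noisy Dual Algorithms in Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment rule is superimposable if it makes strategic agents obey a network utility maximization (NUM) algorithm without changing that algorithm. The shadow-price rule of Zhang and Vasal does so in the limit of infinitely many agents. We determine when it can be done exactly with finitely many agents, for continuous-time dual algorithms in which each price is a smooth increasing function of a backlog perturbed by Brownian noise. Agents have fixed but arbitrary continuous utilities, maximize long-run average payoffs, and can overload each resource jointly but not individually. We show that payments can make obedience an exact ex post equilibrium if and only if prices are linear in backlogs, the noises are independent, and gain times noise variance is the same at every resource. In that case it suffices to charge shadow prices and refund an explicit function of the agent's own record of prices and loads. This rule needs no reports or additional queries, resists all history-dependent unilateral deviations, is individually rational, and never runs a deficit. For every linear algorithm on $N$ resources, we also determine the least achievable incentive to deviate up to a factor $\mathcal{O}(N)$.
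\end{abstract}

\section{Introduction}
\subsection{Motivations}
Congestion control can be understood as a distributed solution of a network utility maximization (NUM) problem \cite{KMT,LL}. In a dual algorithm, each resource raises its price as its backlog grows, and each agent sends the load that is best for it at the current prices. A strategic agent may do better by holding back traffic to lower those prices.

Zhang and Vasal \cite{ZV} pointed out that an operator will hardly replace a deployed algorithm to repair its incentives. They asked for a \textit{superimposable} mechanism, that is, a simple payment rule placed on top of the algorithm as it stands. They proposed charging shadow prices, which makes obedience an equilibrium as the number of agents tends to infinity, provided that the algorithm outputs an exact optimum.

Two obstacles remain. First, in a finite network every agent moves prices. The Vickrey--Clarke--Groves (VCG) payment corrects for this, but it refers to a network without the agent, which the algorithm never runs. Second, under random cross traffic, an algorithm with constant gains never reaches the optimum, and VCG payments generally lose their incentive properties on suboptimal algorithms \cite{NR}. It is therefore unclear whether the right payments exist at all. We ask which noisy dual algorithms admit them, and whether they can be computed from what the algorithm already reveals.

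\subsection{Solution Approach}
We use the price fluctuations themselves. To a resource whose price is $\gamma$ times its backlog, and whose noise has variance $\sigma^2$ per unit time, we assign the \textit{temperature} $\tau=\gamma\sigma^2/2$. Suppose that the noises are independent and all temperatures agree. We show that the correct payment is then
\[
\text{shadow-price bill}\;-\;\tau\,\KL\big(\text{price distribution with the agent}\,\big\|\,\text{price distribution without it}\big),
\]
where $\KL$ is relative entropy. An optimal transport inequality shows that no strategy beats obedience under this payment. For an obedient agent, the refund can be read off its own meter, although the second distribution is never observed.

When temperatures differ, we construct a cycle of types whose gains from imitating one another have a positive sum. Payments cancel around a cycle, so no rule can remove these gains.

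\subsection{Contributions}
All results concern the Brownian model of Section~\ref{sec:model}, with fixed utilities, long-run average payoffs, and resources that agents can overload jointly but not individually.
\begin{itemize}
\item \textit{Exact Superimposability.} For linear prices, independent noises and equal temperatures, we give a payment that uses only the agent's own prices and loads and makes obedience an exact ex post equilibrium (Theorem~\ref{T1}). It is individually rational and has no deficit on every sample path. It needs no concavity, smoothness, prior, or large-population limit. The total utility loss is at most $N\tau$, and payoffs tend to the VCG payoffs as $\tau\to0$.
\item \textit{Characterization.} No other algorithm in the model admits exact incentives, even if the payment may use the entire history and the true utilities of all other agents (Theorem~\ref{T3}). For example, if noises are independent with variances proportional to capacities, the only admissible price is queueing delay, up to a common scale.
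\item \textit{Optimal Incentive.} For every linear algorithm, the least achievable incentive to deviate lies between an absolute constant times and $N$ times $(\sqrt{\tau_{\max}}-\sqrt{\tau_{\min}})^2$, where $\tau_{\max}$ and $\tau_{\min}$ are its extreme temperatures (Theorem~\ref{T2}). In the worst case over utilities, it does not shrink as agents are added.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:value} bounds the value of price manipulation. Section~\ref{sec:mech} presents the mechanism, Section~\ref{sec:gen} treats all other algorithms in the model, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}
Kelly, Maulloo and Tan \cite{KMT} studied Brownian perturbations of the dual algorithm with obedient users. Queue-based prices are standard in stochastic network optimization \cite{Neely}, and queueing delay is the price in the duality model of TCP Vegas \cite{Vegas}. With strategic users, market prices give approximate incentives in large populations \cite{AB,ZV}, but not exact ones in general \cite{GZS}.

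Faithful implementations add marginal problems or value reports in order to compute VCG payments \cite{PS,TFL,GZS}. Other approaches perturb the bids \cite{BKS} or add exploration rounds to a dual method \cite{DGJ}. The closest payment rules are those of Ausubel, which integrate demands along a noiseless price path. One path gives Vickrey payoffs for a homogeneous good \cite{Aus04}, while for heterogeneous goods he obtains them from one parallel auction per bidder \cite{Aus06}. Our rule uses a single path that never converges. Its consistency test resembles revealed-preference activity rules \cite{AusBar}.

Huang and Kannan \cite{HK} used free energy to show that sampling an \textit{outcome} from a Gibbs distribution is truthful. Here the Gibbs distribution is over \textit{prices}, and it is produced by dynamics that an agent can steer. For deviations that merely imitate another utility at equal temperatures, our incentive inequality amounts to a case of Pr\'ekopa's theorem \cite{Prekopa}. General deviations do not lead to Gibbs distributions.

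Several of our tools are classical. The main lemma adapts the transport view of diffusions \cite{JKO} and the trace--determinant argument of \cite{McCann,CE} to one controlled sample path. The exponential average in the refund is the free-energy formula of Zwanzig \cite{Zwanzig}. The lower bounds use Rochet's cycle condition \cite{Rochet}, and the two-temperature cycle is inspired by the heat engine of \cite{FR}.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
\subsubsection{Agents}
There are $I$ agents and $N$ resources with capacities $C=(C_n)$. At time $t$, agent $i$ chooses a load $x_i(t)\in X=\prod_n[0,b_n]$. As in \cite{ZV}, loads are monitored. The agent has a private continuous utility $U_i:X\to\R$ with $U_i(0)=0$.

\begin{assumption}\label{A1}
For every $n$, $b_n<C_n<Ib_n$.
\end{assumption}

Define the indirect utilities, the dual function and its minimum by
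\[
\phi_i(p)=\max_{x\in X}\,[U_i(x)-p\cdot x],\qquad D(p)=C\cdot p+\sum_i\phi_i(p),\qquad \OPT=\min_{p\ge0}D(p).
\]
By duality, $\OPT$ is the value of the NUM problem $\max\{\sum_iU_i(x_i):\sum_ix_i\le C\}$ with time sharing allowed. For concave utilities, time sharing is unnecessary.

\subsubsection{Noisy Dual Algorithms}
The backlogs $Q(t)\in\R_+^N$ start at zero. Backlogs and prices satisfy
\begin{equation}\label{alg}
dQ=\Big(\sum_ix_i-C\Big)dt+\Lambda^{1/2}dB+dL,\qquad p_n=g_n(Q_n).
\end{equation}
Here $B$ is a standard Brownian motion and $\Lambda$ is positive definite. Each $L_n$ is continuous and nondecreasing, and grows only when $Q_n=0$. Each $g_n$ is a $C^1$ bijection of $\R_+$ with $g_n'>0$.

Agent $i$ \textit{obeys} if $x_i(t)$ maximizes $U_i(x)-p(t)\cdot x$ at all times, with ties broken arbitrarily. A \textit{strategy} is any progressively measurable $X$-valued process on a complete filtered probability space on which \eqref{alg} holds. It may thus randomize and depend on the whole past. Since the drift is bounded, Girsanov's theorem provides such a space for all measurable feedback rules.

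\begin{definition}
The algorithm is \emph{linear} if $g_n(q)=\gamma_nq$ for all $n$. Its \emph{temperatures} $\tau_1,\dots,\tau_N$ are then the eigenvalues of
\[
\Sigma=\tfrac12\Gamma^{1/2}\Lambda\Gamma^{1/2},\qquad \Gamma=\operatorname{diag}(\gamma_n).
\]
It is \emph{isothermal} if it is linear and all temperatures equal one number $\tau$. Equivalently, it is linear, $\Lambda$ is diagonal, and $\gamma_n\Lambda_{nn}=2\tau$ for all $n$.
\end{definition}

\subsection{Problem Formulation}
Write $\av{f}=T^{-1}\int_0^Tf(t)\,dt$. A \textit{payment rule} specifies, for each horizon $T\ge2$, an integrable payment per unit time $h_i$. It may depend on the history of all prices and loads and on the other agents' utilities, but not on $U_i$. It cannot alter \eqref{alg}. The payoff of agent $i$ is
\[
P_i=\av{U_i(x_i)}-h_i .
\]

\begin{definition}
A payment rule is \emph{$\epsilon$-incentive compatible} if, for every utility profile and every agent $i$, when the other agents obey,
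\[
\limsup_{T\to\infty}\Big(\sup_{\text{all strategies}}\E P_i-\inf_{\text{obedient strategies}}\E P_i\Big)\le\epsilon .
\]
We write $\epsilon^*$ for the infimum of such $\epsilon$ over all payment rules.
\end{definition}

We seek the following counterparts of the five properties in \cite{ZV}.
\begin{itemize}
\item (P1) \textit{Near Efficiency}: the total utility loss has a bound independent of $I$ and of the utilities.
\item (P2) \textit{Exact Incentive Compatibility}: the rule is $0$-incentive compatible. This is an ex post equilibrium property, not dominance against arbitrary strategies of the others.
\item (P3) \textit{Individual Rationality}: an obedient agent has $P_i\ge0$ on every path.
\item (P4) \textit{Weak Budget Balance}: $\sum_ih_i\ge0$ on every path.
\item (P5) \textit{Local Superimposability}: $h_i$ depends only on the record $(p(t),x_i(t))_{t\le T}$ and on public parameters.
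\end{itemize}

\subsection{Stability and Efficiency}
For a linear algorithm, we always use \textit{normalized units}: prices are multiplied by $\Gamma^{-1/2}$, and loads and capacities by $\Gamma^{1/2}$. This preserves $p\cdot x$ and Assumption~\ref{A1}. Fix agent $i$, write $x=x_i$, and let the others obey. Then
\begin{equation}\label{sde}
dp=(x+z)\,dt+dW+dL,\qquad -z(t)\in\partial G(p(t)),\qquad G=D-\phi_i,
\end{equation}
where $z=\sum_{j\ne i}x_j-C$ and $W$ is a Brownian motion with covariance $2\Sigma$. The function $G$ is convex and Lipschitz.

The letter $K$ denotes constants that may change from line to line. They may depend on the network, the algorithm and the utilities, but not on $T$ or the strategy.

\begin{lemma}\label{L1}
For a linear algorithm there is $a>0$ such that $\E e^{a|p(t)|}\le K$ for all $t$ and all strategies of agent $i$.
\end{lemma}

The proof is in Appendix~\ref{A:L1}. Property (P1) follows from the usual quadratic drift argument \cite{Neely}.

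\begin{proposition}\label{P1}
If all agents obey a linear algorithm, then $\E\av{\sum_jU_j(x_j)}\ge\OPT-\tr\Sigma$, and $\E\av{\sum_jx_{j,n}}\le C_n+K/T$ for all $n$.
\end{proposition}
\begin{proof}
Obedience gives $\sum_jU_j(x_j)=D(p)+p\cdot(x+z)$. Since $p\cdot dL=0$, It\^o's formula for $|p|^2/2$ gives $\E\av{p\cdot(x+z)}\ge-\tr\Sigma$. For the second claim, take expectations in \eqref{sde} and use $L\ge0$ and Lemma~\ref{L1}.
\end{proof}

\section{The Value of Manipulating Prices}\label{sec:value}
In this section the algorithm is linear. Put
\[
\tau=(\det\Sigma)^{1/N},\qquad \Delta=\tr\Sigma-N\tau\ge0 .
\]
Thus $\Delta=0$ exactly when the algorithm is isothermal.

\subsection{Reference Price Distributions}
Let $\Psi$ be the set of convex functions $\psi:\R^N\to\R$ whose subgradients all lie in $-X$. These functions are nonincreasing and uniformly Lipschitz, and they include $0$ and $\phi_i$. For $\psi\in\Psi$, define a density $\pi_\psi$ on $\R_+^N$ and a number $V(\psi)$ by
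\begin{equation}\label{V}
\pi_\psi=\frac{e^{-(G+\psi)/\tau}}{Z_\psi},\qquad
V(\psi)=\tau\log\frac{Z_0}{Z_\psi}=\tau\log\int e^{\psi/\tau}d\pi_\psi,
\end{equation}
where $Z_\psi$ is the normalizing constant. Let $\kappa=\min_n(C_n-b_n)>0$. If $\psi(0)=0$, then $\kappa|p|\le G(p)+\psi(p)\le G(0)+C\cdot p$ on $\R_+^N$. Hence, uniformly over such $\psi$,
\begin{equation}\label{unif}
\pi_\psi(p)\le Ke^{-\kappa|p|/\tau},\qquad |V(\psi)|\le K .
\end{equation}
Substituting \eqref{V} shows that every bounded, compactly supported density $\nu$ on $\R_+^N$ satisfies
\begin{equation}\label{gibbs}
\int\psi\,d\nu+\tau\KL(\nu\|\pi_0)=V(\psi)+\tau\KL(\nu\|\pi_\psi).
\end{equation}
The payoff that we aim to give agent $i$ is $V_i=V(\phi_i)$. Since $0\le\phi_i\le\max U_i$ on $\R_+^N$, we have $0\le V_i\le\max U_i$.

\subsection{An Inequality for All Strategies}
Let $\delta=T^{-1/(N+4)}$. Fix a smooth probability density $k_1$ supported in $[0,1]^N$, and let $k(y)=\delta^{-N}k_1(y/\delta)$. The smoothed empirical price density and the agent's \textit{price impact} are
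\[
\rho(y)=\av{k(y-p)},\qquad J=\tau\KL(\rho\|\pi_0)\ge0 .
\]
The smoothing only raises prices, so $\int\psi\,d\rho\le\av{\psi(p)}$ for $\psi\in\Psi$. By \eqref{gibbs},
\begin{equation}\label{lower}
\av{\psi(p)}+J\ \ge\ V(\psi)+\tau\KL(\rho\|\pi_\psi).
\end{equation}
Our main lemma is an inequality in the opposite direction. Let $U_\psi(x)=\inf_{q\ge0}[\psi(q)+q\cdot x]$, which may be $-\infty$.

\begin{lemma}\label{L2}
For every strategy of agent $i$ and every $T\ge2$, there is a random variable $\eta\ge\delta$ with $\E\eta\le K\delta\log T$ such that, simultaneously for all $\psi\in\Psi$,
\begin{equation}\label{key}
\av{U_\psi(x)-p\cdot x}+J\ \le\ V(\psi)+\Delta+\eta .
\end{equation}
\end{lemma}

We prove Lemma~\ref{L2} in Appendix~\ref{A:L2}. It has to hold for all $\psi$ at once, because we will choose $\psi$ after seeing the path.

Taking $\psi=\phi_i$, for which $U_\psi\ge U_i$, and then $\psi=0$, shows that every strategy satisfies
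\begin{align}
\av{U_i(x)-p\cdot x}+J&\le V_i+\Delta+\eta,\label{any}\\
J&\le\av{p\cdot x}+\Delta+\eta.\label{bill}
\end{align}
An obedient agent has $U_i(x)-p\cdot x=\phi_i(p)$, so \eqref{lower} gives
\begin{equation}\label{obey}
\av{U_i(x)-p\cdot x}+J\ge V_i .
\end{equation}
Thus $J$ is the right refund when $\Delta=0$. It is defined through $G$, however, which involves the utilities of all other agents. We next remove this dependence.

\section{Superimposable Mechanism Design}\label{sec:mech}
\subsection{The Revealed Indirect Utility}
Following Rockafellar \cite{Rock}, define from agent $i$'s record
\[
\hat\psi(q)=\sup\sum_{l=0}^m x(t_l)\cdot(q_l-q_{l+1}).
\]
The supremum is over $m\ge0$ and times $t_0=0$ and $t_1,\dots,t_m\in[0,T]$ in any order, with $q_l=p(t_l)$ for $l\le m$ and $q_{m+1}=q$. Call the record \textit{consistent} if $\hat\psi(0)=0$.

For a consistent record, $\hat\psi\in\Psi$, since it is a supremum of affine functions with slopes in $-X$. Appending a time $t$ to the sequence shows that $-x(t)\in\partial\hat\psi(p(t))$. Therefore
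\begin{equation}\label{rev}
U_{\hat\psi}(x(t))-p(t)\cdot x(t)=\hat\psi(p(t))\qquad\text{for all }t\le T.
\end{equation}
An obedient record is always consistent. Indeed, each term of the sum is at most $\phi_i(q_{l+1})-\phi_i(q_l)$ and $q_0=0$, so $\hat\psi(0)\le0$. The choice $m=0$ gives equality.

\subsection{The Fluctuation Refund Mechanism}
\begin{mechanism}[Fluctuation Refund Mechanism]\label{M1}
The mechanism consists of the following components.
\begin{itemize}
\item Action Space: each agent chooses its loads over time. It sends no other message.
\item Allocation Outcome: algorithm \eqref{alg} runs unchanged.
\item Payment: agent $i$ pays $h_i=(\av{p\cdot x_i}-R_i)^+$, where
\begin{equation}\label{refund}
R_i=\tau\log\av{e^{\hat\psi(p)/\tau}}-\av{\hat\psi(p)}
\end{equation}
if its record is consistent, and $R_i=0$ otherwise.
\end{itemize}
\end{mechanism}

By Jensen's inequality $R_i\ge0$. For small fluctuations, $R_i$ is approximately the variance over time of $\hat\psi(p)$, divided by $2\tau$.

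\begin{theorem}\label{T1}
On an isothermal algorithm, Mechanism~\ref{M1} satisfies (P1)--(P5) for all continuous utilities, with utility loss at most $N\tau$. More precisely, when the other agents obey,
\begin{align*}
\E(P_i-V_i)^+&\le KT^{-1/(2N+9)}&&\text{for every strategy of agent }i,\\
\E|P_i-V_i|&\le KT^{-1/(2N+9)}&&\text{for every obedient strategy.}
\end{align*}
\end{theorem}

\begin{proof}
Proposition~\ref{P1} gives (P1), and (P5) holds by construction. Since $0\le h_i\le\av{p\cdot x}$, we obtain (P4), and an obedient agent has $P_i\ge\av{\phi_i(p)}\ge0$, which is (P3). The two displayed bounds imply (P2), so it remains to prove them.

Suppose that the record is consistent. Apply \eqref{lower} and \eqref{key} to $\hat\psi$, using \eqref{rev} and $\Delta=0$:
\begin{equation}\label{sandwich}
0\le\tau\KL(\rho\|\pi_{\hat\psi})\le\av{\hat\psi(p)}+J-V(\hat\psi)\le\eta .
\end{equation}
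On $\R_+^N$, the function $e^{\hat\psi/\tau}$ is $K$-Lipschitz with values in $(0,1]$. Pinsker's inequality and \eqref{V} therefore give
\[
\big|\av{e^{\hat\psi(p)/\tau}}-e^{V(\hat\psi)/\tau}\big|\le K\delta+K\sqrt\eta\le K\sqrt\eta .
\]
By \eqref{unif}, $e^{V(\hat\psi)/\tau}\ge1/K$. Hence there is a constant $\eta_1\in(0,1]$ such that, if $\eta\le\eta_1$, the logarithms of these two quantities also differ by at most $K\sqrt\eta$. Together with \eqref{sandwich}, this shows that
\begin{equation}\label{RJ}
|R_i-J|\le K\sqrt\eta\qquad\text{if the record is consistent and }\eta\le\eta_1 .
\end{equation}

Assume first that $\eta\le\eta_1$. For any strategy we have $R_i\le J+K\sqrt\eta$, by \eqref{RJ} or because $R_i=0$. Then \eqref{any} gives
\begin{equation}\label{up}
P_i\le V_i+K\sqrt\eta .
\end{equation}
For an obedient strategy, \eqref{RJ} and \eqref{bill} give $h_i\le\av{p\cdot x}-J+K\sqrt\eta$. Then \eqref{obey} gives
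\begin{equation}\label{down}
P_i\ge V_i-K\sqrt\eta .
\end{equation}
If $\eta>\eta_1$, both \eqref{up} and \eqref{down} hold after enlarging $K$, because $P_i\le\max U_i$ always and $P_i\ge0$ under obedience. Finally, $\E\sqrt\eta\le K\sqrt{\delta\log T}\le KT^{-1/(2N+9)}$.
\end{proof}

\begin{corollary}
Scale all gains of an isothermal algorithm by a common factor tending to zero. Then $V_i$ tends to the VCG payoff $\OPT-\OPT_{-i}$, where $\OPT_{-i}=\min_{p\ge0}G(p)$ is the optimum without agent $i$.
\end{corollary}
\begin{proof}
In the original units, $V_i=\tau\log\int e^{-G/\tau}dp-\tau\log\int e^{-D/\tau}dp$, with integrals over $\R_+^N$. Both $G$ and $D$ are continuous, independent of the gains, and at least $C\cdot p$. Laplace's method gives the limit.
\end{proof}

\section{Generalization to All Noisy Dual Algorithms}\label{sec:gen}
\subsection{The Optimal Incentive}
\begin{theorem}\label{T2}
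There is an absolute constant $c>0$ such that every linear algorithm satisfies
\[
c\,(\sqrt{\tau_{\max}}-\sqrt{\tau_{\min}})^2\ \le\ \epsilon^*\ \le\ \Delta\ \le\ N(\sqrt{\tau_{\max}}-\sqrt{\tau_{\min}})^2 .
\]
The lower bound holds already for concave nondecreasing utilities. Moreover, some $2\Delta$-incentive compatible rule satisfies (P3) and (P4).
\end{theorem}

The rules in the upper bounds use $G$, so we do not claim (P5) for them.

\begin{proof}
The lower bound is proved in Appendix~\ref{A:T2}. By \eqref{any} and \eqref{obey}, the rule $h_i=\av{p\cdot x}-J$ is $\Delta$-incentive compatible. It is integrable by \eqref{bill} and Lemma~\ref{L1}.

Next consider $h_i=(\av{p\cdot x}-(J-\Delta)^+)^+$. It lies between $0$ and $\av{p\cdot x}$, so (P3) and (P4) hold. By \eqref{any}, every strategy earns at most $V_i+\Delta+\eta$. By \eqref{bill}, $h_i\le\av{p\cdot x}-J+\Delta+\eta$, so by \eqref{obey} obedience earns at least $V_i-\Delta-\eta$.

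The bound on $\Delta$ is a classical inequality between means. Each temperature satisfies $\tau_n+\tau_{\max}\tau_{\min}/\tau_n\le\tau_{\max}+\tau_{\min}$, and the mean of the $1/\tau_n$ is at least $1/\tau$. Hence
\[
\Delta/N\le\tau_{\max}+\tau_{\min}-\big(\tau+\tau_{\max}\tau_{\min}/\tau\big)\le(\sqrt{\tau_{\max}}-\sqrt{\tau_{\min}})^2.\qedhere
\]
\end{proof}

\subsection{The Characterization}
\begin{theorem}\label{T3}
For an algorithm of the form \eqref{alg} under Assumption~\ref{A1}, the following are equivalent:
\begin{enumerate}
\item the algorithm is isothermal;
\item some payment rule satisfies (P2)--(P5);
\item $\epsilon^*=0$.
\end{enumerate}
The equivalence also holds if utilities are restricted to be concave and nondecreasing.
\end{theorem}
\begin{proof}
Theorem~\ref{T1} shows that 1) implies 2), which implies 3). If some $g_n$ is not linear, then $\epsilon^*>0$ by Appendix~\ref{A:T3}. If the algorithm is linear but not isothermal, then $\epsilon^*>0$ by Theorem~\ref{T2}. Both arguments use only concave nondecreasing utilities.
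\end{proof}

For example, let $\Lambda=\sigma^2\operatorname{diag}(C_n)$, as in the diffusion approximation of independent Poisson cross traffic proportional to capacity. Exact incentives are then possible if and only if $p_n=\gamma Q_n/C_n$ for a common $\gamma>0$. The price must be the queueing delay, up to scale, and the total utility loss is then at most $N\gamma\sigma^2/2$.

Both impossibility proofs rest on the following form of Rochet's condition \cite{Rochet}.

\begin{lemma}\label{L3}
Fix the other agents' utilities. Let $U^0,\dots,U^m=U^0$ be utilities for agent $i$, and let $x^l$ be its load in an obedient run with utility $U^l$. Then
\[
\epsilon^*\ge\frac1m\liminf_{T\to\infty}\sum_{l=0}^{m-1}\E\av{U^{l+1}(x^l)-U^l(x^l)} .
\]
\end{lemma}
\begin{proof}
Let $h^l$ be the expected payment in run $l$, and identify run $m$ with run $0$. By imitating type $l$, type $l+1$ gains
\[
\E\av{U^{l+1}(x^l)}-h^l-\E\av{U^{l+1}(x^{l+1})}+h^{l+1}.
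\]
Under an $\epsilon$-incentive compatible rule, each gain has upper limit at most $\epsilon$. Summing over $l$ cancels the payments.
\end{proof}

\section{Conclusion}\label{sec:concl}
Among the noisy dual algorithms \eqref{alg}, exactly the isothermal ones can be made incentive compatible by payments alone. For them, each agent's own meter contains everything needed to compute its payment. For the other linear algorithms, the spread of the temperatures determines the unavoidable incentive up to a factor $\mathcal{O}(N)$.

Exactness refers to long-run averages. Our finite-horizon bound decays slowly for large $N$, and its constant may be exponential in $1/\tau$. We have not treated discrete time, feedback delays, changing utilities or collusion.

\appendices
\section{Proof of Lemma~\ref{L1}}\label{A:L1}
An obedient agent $j$ satisfies $p\cdot x_j\le\max U_j$. Hence $p\cdot(x+z)\le K-\kappa|p|$, where $\kappa=\min_n(C_n-b_n)$. Let $\ell=\sqrt{1+|p|^2}$ and $f=e^{a\ell}$, with $a=\kappa/(2\tau_{\max})$. The gradient of $f$ is parallel to $p$, so the reflection term in It\^o's formula vanishes. The drift of $f(p)$ is at most
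\[
af\,(-\kappa+K/\ell+a\tau_{\max})\le K-(a\kappa/4)f .
\]
Applying It\^o's formula to $e^{a\kappa t/4}f(p(t))$, with localization and Fatou's lemma, gives $\E f(p(t))\le K$. \qed

\section{Proof of Lemma~\ref{L2}}\label{A:L2}
We use the theorem of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Villani}. Let $\rho$ and $\nu$ be compactly supported probability densities on $\R^N$, with $\nu$ supported in a compact convex set $\mathcal{B}$. Then there is a convex $u:\R^N\to\R$, which can be chosen with all subgradients in $\mathcal{B}$, such that $\nabla u$ maps $\rho$ to $\nu$ and
\begin{equation}\label{MA}
\rho(y)=\nu(\nabla u(y))\det\nabla^2u(y)\qquad\text{for $\rho$-almost every }y .
\end{equation}
Here $\nabla^2u$ is the almost everywhere Hessian of $u$, which is dominated by its distributional Hessian.

\textit{Step 1: an error term independent of $\psi$.} For smooth $f$, define path by path
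\[
M[f]=f(p(T))-f(0)-\int_0^T\nabla f(p)\cdot\big((x+z)\,dt+dL\big)-\int_0^T\tr(\Sigma\nabla^2f(p))\,dt .
\]
This is linear in $f$. For deterministic $f$, it equals $\int_0^T\nabla f(p)\cdot dW$ almost surely. Put
\[
M_0=M[\,|\cdot|^2/2\,],\qquad k_y(p)=k(y-p),\qquad Y=\int_{\R^N}\|y\|_1\,|M[k_y]|\,dy .
\]
By It\^o's isometry and Lemma~\ref{L1}, $\E|M_0|\le K\sqrt T$ and
\[
\int e^{a|y|}\,\E M[k_y]^2\,dy\le K\int_0^T\E\int e^{a|y|}|\nabla k(y-p(t))|^2\,dy\,dt\le KT\delta^{-N-2}=KT^2\delta^2 .
\]
Since $\int\|y\|_1^2e^{-a|y|}dy<\infty$, the Cauchy--Schwarz inequality gives $\E Y\le KT\delta$.

By \eqref{unif}, we can choose $r=K\log T$ so that $\mathcal{B}=[0,r]^N$ satisfies $\pi_\psi(\mathcal{B})\ge1-1/T$ for all $\psi\in\Psi$. Define
\[
\eta_0=\big(Nr^2/2+|M_0|+rY\big)/T .
\]
Then $\E\eta_0\le K\delta\log T$.

\textit{Step 2: the test function.} Fix a path and $\psi\in\Psi$. Let $\nu$ be $\pi_\psi$ conditioned on $\mathcal{B}$, so that $\KL(\nu\|\pi_\psi)\le2/T$. Take $u$ as above, with $u(0)=0$, and set
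\[
v(p)=\int u(y)k(y-p)\,dy,\qquad q(t)=\nabla v(p(t))=\int\nabla u(y)k(y-p(t))\,dy\in\mathcal{B}.
\]
The path is bounded, so Fubini's theorem gives $M[v]=\int u(y)M[k_y]\,dy$. As $|u(y)|\le r\|y\|_1$, we obtain $|M[v]|\le rY$.

Let $f(p)=|p|^2/2-v(p)$. Then $f(p(T))-f(0)\ge|p(T)|^2/2-r\|p(T)\|_1\ge-Nr^2/2$. Also $\nabla f(p)\cdot dL=-q\cdot dL\le0$. The definition of $M[f]$ now yields
\begin{equation}\label{ito}
\av{(q-p)\cdot x}\le\av{(p-q)\cdot z}+\tr\Sigma-\av{\tr(\Sigma\nabla^2v(p))}+\eta_0 .
\end{equation}

\textit{Step 3: the second-order term.} For a positive definite matrix $A$, apply $s\ge1+\log s$ to the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}/\tau$, whose product is $\det A$. This gives $\tr(\Sigma A)\ge N\tau+\tau\log\det A$. Since $\nabla^2v(p)\succeq\int\nabla^2u(y)k(y-p)\,dy$, equation \eqref{MA} implies
\begin{equation}\label{ent}
\av{\tr(\Sigma\nabla^2v(p))}\ge\int\tr(\Sigma\nabla^2u)\,d\rho\ge N\tau+\tau\int\rho\log\rho-\tau\int\nu\log\nu .
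\end{equation}
Both entropies are finite, because the densities are bounded and compactly supported.

\textit{Step 4: the first-order terms.} Since $-z\in\partial G(p)$, we have $(p-q)\cdot z\le G(q)-G(p)$. Since $q\ge0$, we have $U_\psi(x)-p\cdot x\le\psi(q)+(q-p)\cdot x$. Jensen's inequality and the Lipschitz property of $G$ give
\[
\av{(G+\psi)(q)}\le\int(G+\psi)(\nabla u)\,d\rho=\int(G+\psi)\,d\nu,\qquad \av{G(p)}\ge\int G\,d\rho-K\delta .
\]
Combining these with \eqref{ito} and \eqref{ent}, we find
\[
\av{U_\psi(x)-p\cdot x}+\int G\,d\rho+\tau\int\rho\log\rho\le\int(G+\psi)\,d\nu+\tau\int\nu\log\nu+\Delta+\eta_0+K\delta .
\]
Add $\tau\log Z_0$ to both sides. The left side becomes that of \eqref{key}. By \eqref{gibbs}, the right side becomes $V(\psi)+\tau\KL(\nu\|\pi_\psi)+\Delta+\eta_0+K\delta$. Thus \eqref{key} holds with $\eta=\eta_0+K\delta+2\tau/T$, where we take $K\ge1$. This $\eta$ does not depend on $\psi$. \qed

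\section{Proof of the Lower Bound in Theorem~\ref{T2}}\label{A:T2}
Assume $\tau_{\max}>\tau_{\min}$, and work in normalized units.

\textit{Step 1: the utilities.} By Assumption~\ref{A1}, $\bar x=C/I$ is interior to $X$. For small $\theta>0$, let $\bar p$ have all coordinates equal to $2|b|/\theta^2$. Give each agent $j\ne i$ the utility $\sum_n2\bar p_n\min(x_n,\bar x_n)$. Such an agent demands $\bar x$ whenever $0<p_n<2\bar p_n$ for all $n$. For a symmetric matrix $H$ with eigenvalues in $[1/2,3/2]$, give agent $i$ the utility
\[
U^H(x)=\bar p\cdot x-\tfrac12y^\top Hy+\text{const},\qquad y=(x-\bar x)/\theta,
\]
where the constant makes $U^H(0)=0$. All these utilities are concave and nondecreasing on $X$. Let everyone obey. In Steps 1 and 2, constants do not depend on $\theta$ or $H$.

Put $w=\theta(p-\bar p)$. The agent's choice $y$ minimizes $w\cdot y+y^\top Hy/2$ over $(X-\bar x)/\theta$. Comparison with $y=0$ gives $|y|\le4|w|$. In the time scale $\theta^2t$, the process $w$ has noise covariance $2\Sigma$ and drift
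\[
\xi=\Big(\sum_jx_j-C\Big)\Big/\theta\in-\partial F(w),\qquad F(w)=D(\bar p+w/\theta).
\]
There is $c_0>0$ such that, on the ball $|w|\le c_0/\theta$, all prices are positive and $\xi=y=-H^{-1}w$. We take $\theta\le c_0/2$.

\textit{Step 2: second moments.} On the unit ball, $F(w)-F(0)\ge|w|^2/3$. Convexity then gives $-w\cdot\xi\ge F(w)-F(0)\ge(|w|-1)/3$ everywhere. Hence the drift of $|w|^4$ is at most $K-|w|^3$. Reflection increases $w_n$ only when $w_n<0$, so it can only decrease $|w|^4$. It follows that
\[
\limsup_{T\to\infty}\E\av{|w|^3}\le K .
\]
Let $\chi$ be smooth, equal to $1$ on the ball of radius $c_0/2$, and supported in the ball of radius $c_0$. Apply It\^o's formula to the bounded function $\chi(\theta w)ww^\top$. There is no reflection term, so the expected time average of its drift tends to zero. For $|w|\le c_0/(2\theta)$, this drift equals
\[
2\Sigma-H^{-1}ww^\top-ww^\top H^{-1}=2\Sigma-yy^\top H-Hyy^\top .
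\]
Elsewhere it differs from the right side by at most $K|w|^2\le K\theta|w|^3$. Let $S(H)$ be the unique solution of $HS+SH=2\Sigma$. The map $S\mapsto HS+SH$ has a uniformly bounded inverse, so
\[
\limsup_{T\to\infty}\big\|\E\av{yy^\top}-S(H)\big\|\le K\theta .
\]
Now apply Lemma~\ref{L3} to a cycle $H_0,\dots,H_m=H_0$. The additive constants in $U^H$ cancel around the cycle. Letting $\theta\to0$ gives
\begin{equation}\label{cycle}
\epsilon^*\ge-\frac1{2m}\sum_{l=0}^{m-1}\tr\big(S(H_l)(H_{l+1}-H_l)\big).
\end{equation}

\textit{Step 3: the cycle.} Put $\mu=(\tau_{\max}+\tau_{\min})/2$ and $\omega=(\tau_{\max}-\tau_{\min})/2$. Choose orthonormal eigenvectors of $\Sigma$ for $\tau_{\max}$ and $\tau_{\min}$, and let $H$ be the identity on their orthogonal complement. On their span, for $s=(s_1,s_2)$ with $|s|\le1/2$, take $H$ as follows. Direct substitution verifies the corresponding block of $S(H)$:
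\[
H=\begin{pmatrix}1+s_1&s_2\\s_2&1-s_1\end{pmatrix},\qquad
S(H)=\begin{pmatrix}\omega&0\\0&-\omega\end{pmatrix}+\frac{\mu-\omega s_1}{1-|s|^2}\begin{pmatrix}1-s_1&-s_2\\-s_2&1+s_1\end{pmatrix}.
\]
Therefore
\begin{equation}\label{form}
-\tfrac12\tr(S\,dH)=-\omega\,ds_1+\frac{\mu-\omega s_1}{1-|s|^2}\;s\cdot ds .
\end{equation}
Move along the diameter from $(1/2,0)$ to $(-1/2,0)$ and return along a semicircle. The term $-\omega\,ds_1$ integrates to zero around this loop, and $s\cdot ds=0$ on the semicircle. The integral of \eqref{form} is thus
\[
\omega\int_{-1/2}^{1/2}\frac{s_1^2}{1-s_1^2}\,ds_1=c_1\omega,\qquad c_1=\log3-1>0 .
\]
Since $\omega\le\mu$, the coefficients in \eqref{form} are Lipschitz on $|s|\le1/2$ with constant at most an absolute multiple of $\mu$. Divide the loop into $m$ arcs of equal length. The Riemann sum is then at least $c_1\omega-c_2\mu/m$, with $c_2$ absolute. For $m=\lceil2c_2\mu/(c_1\omega)\rceil$, inequality \eqref{cycle} gives
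\[
\epsilon^*\ge\frac{c_1\omega}{2m}\ge c_3\frac{\omega^2}{\mu}\ge\frac{c_3}2(\sqrt{\tau_{\max}}-\sqrt{\tau_{\min}})^2
\]
for an absolute constant $c_3>0$. \qed

\section{Nonlinear Prices in Theorem~\ref{T3}}\label{A:T3}
Suppose that $g_n$ is not linear. Drop the index $n$, and write $\sigma^2=\Lambda_{nn}$. Give the other agents zero utility. For $v_1>v_2>0$, let agent $i$ value only resource $n$, with
\[
U^v(x)=v_1\min(x,b/2)+v_2(x-b/2)^+ .
\]
Put $a_l=g^{-1}(v_l)$. Under obedience, the backlog is a reflected diffusion on $\R_+$ with drift $-C+\frac b2(\mathbf 1_{q<a_1}+\mathbf 1_{q<a_2})$, except at finitely many points where it spends no time. This drift is at most $b-C<0$, so the diffusion is ergodic. Its stationary density is proportional to
\[
\exp\Big(\frac{-2Cq+b\min(q,a_1)+b\min(q,a_2)}{\sigma^2}\Big).
\]
Let $F_l$ be the stationary probability of $\{q<a_l\}$. As $T\to\infty$, the sums in Lemma~\ref{L3} become Riemann sums of $\frac b2\oint(F_1\,dv_1+F_2\,dv_2)$. Differentiating the density gives
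\[
\frac{\partial F_1}{\partial a_2}=\frac{\partial F_2}{\partial a_1}=-\frac b{\sigma^2}F_2(1-F_1),
\]
and hence
\[
\frac{\partial F_2}{\partial v_1}-\frac{\partial F_1}{\partial v_2}=\frac b{\sigma^2}F_2(1-F_1)\Big(\frac1{g'(a_2)}-\frac1{g'(a_1)}\Big).
\]
Since $g(0)=0$ and $g$ is not linear, the right side is nonzero for some $a_1>a_2>0$. By Green's theorem, a small loop around the corresponding $v$, suitably oriented, has a positive integral. A sufficiently fine finite cycle on that loop has a positive Riemann sum, so Lemma~\ref{L3} gives $\epsilon^*>0$. \qed

\end{document}
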